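\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\im}{\mathrm i}
\newcommand{\df}{\,\mathrm d}
\newcommand{\vp}{\varphi}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\al}{\alpha}
\newcommand{\e}{\epsilon}
\newcommand{\Om}{\Omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcQ}{\mathcal Q}
\newcommand{\mm}{\mathfrak m}
\DeclareMathOperator{\supp}{supp}
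\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Minimal Boundary Observation Sets for a Class of Degenerate Schr\"odinger Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how small a boundary observation set can be for the Schr\"odinger equation on the unit square with coefficient matrix $A=\operatorname{diag}(x_1^{\al_1},x_2^{\al_2})$, $\al_1,\al_2\in[0,1)$. Yang, Gu, Zhao and Zhou recover the energy, in sufficiently large time, from the normal derivative on the union $\Ga^+$ of the two non-degenerate open sides. We replace arc length by a finite measure on a compact set $E\subset\Ga^+$, and we measure $E$ by the number $N(E,r)$ of segments of length $r$ needed to cover it.

For all exponents, observability in some time forces $N(E,1/L)\ge D(L)/C$, where $D(L)=O(L^{2/3})$ counts the eigenvalues in a cluster. We construct a set that attains this bound up to a power of $\log L$, and on which the observation is equivalent to the energy in every time $T>0$. For rational exponents the threshold is
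\[
N(E,r)=\exp\left((\log4+o(1))\frac{\log(1/r)}{\log\log(1/r)}\right),
\]
and below it observability fails even with any finite loss of derivatives.

For rational exponents in $(0,1)$, one copy of the middle-third Cantor set in each of the two sides suffices. For all exponents, some compact subset of $\Ga^+$ of Hausdorff dimension zero gives the observability inequality in every time, and no countable one gives it in any time.
\end{abstract}

\section{Introduction}\label{S1}

The subject of this paper is the size of the boundary sets from which one can observe the system
\begin{equation}\label{eq}
\begin{cases}
\im\partial_t\vp-\operatorname{div}(A\nabla\vp)=0,&\text{in }\Om\times(0,T),\\
\vp=0,&\text{on }\partial\Om\times(0,T),\\
\vp(0)=\vp^0,&\text{in }\Om.
\end{cases}
\end{equation}
Here $\Om=(0,1)^2$ and
\[
A=\operatorname{diag}(x_1^{\al_1},x_2^{\al_2}),\qquad \al_1,\al_2\in[0,1),
\]
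so the classical equation is included. We write $\mcA=-\operatorname{div}(A\nabla\cdot)$. The energy space $H_0^1(\Om;A)$ is the completion of $C_0^\infty(\Om)$ for the norm $(\int_\Om\nabla u\cdot A\nabla\overline u\df x)^{1/2}$. The non-degenerate sides are
\[
\Ga_1^1=\{1\}\times(0,1),\qquad \Ga_2^1=(0,1)\times\{1\},\qquad \Ga^+=\Ga_1^1\cup\Ga_2^1 .
\]

For a finite positive Borel measure $\mm$ with compact support in $\Ga^+$, consider the observability and admissibility inequalities
\begin{align}
\|\vp^0\|_{H_0^1(\Om;A)}^2&\le C\int_0^T\!\!\int\Big|\frac{\partial\vp}{\partial\nu}\Big|^2\df\mm\df t,\label{obs}\\
\int_0^T\!\!\int\Big|\frac{\partial\vp}{\partial\nu}\Big|^2\df\mm\df t&\le C\|\vp^0\|_{H_0^1(\Om;A)}^2.\label{adm}
\end{align}
Both are required for all finite sums $\vp^0$ of eigenfunctions of $\mcA$, for which the normal derivative is continuous. When \eqref{adm} holds, the trace and the inequalities extend by density to $H_0^1(\Om;A)$. We call a compact set $E\subset\Ga^+$ an \emph{observation set in time $T$} if it carries a measure satisfying \eqref{obs}. We denote by $N(E,r)$ the least number of boundary segments of length $r$ that cover $E$.

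Yang, Gu, Zhao and Zhou \cite{YGZZ} prove \eqref{obs} and \eqref{adm} for arc length on the whole of $\Ga^+$, when $0<\al_1\le\al_2<1$ and
\[
T>T_0=\frac{4\sqrt2}{(1-\al_1)(2-\al_2)}.
\]
They use multipliers on truncated domains; see \cite{YSWZ} for one degenerate side. For the classical equation on a rectangle, Tenenbaum and Tucsnak \cite{TT}, improving \cite{RTTT}, show that any open set meeting a side of each direction suffices in any time. Recent quantitative estimates for open subsets of tori are in \cite{LY}.

The closest work on singular measures concerns eigenfunctions of the square torus. In dimension two, Burq, Germain, Sorella and Zhu \cite[Theorem 4.1]{BGSZ}, following Bourgain and Rudnick \cite{BR}, obtain a trace inequality and high-frequency observability for measures with power Fourier decay. Such measures have supports of positive dimension. Conversely, they show that the trace inequality forces balls of radius $r$ to have mass $O(r^{c/\log\log(1/r)})$ for some $c>0$ \cite[Proposition 5.2]{BGSZ}. In dimension $d$, observability forces the support to have Minkowski dimension at least $d-2$ \cite[Theorem 1.2]{BGSZ}. We find the threshold inside the critical dimension zero, for boundary observation and arbitrary times. To our knowledge this is new even for $\al_1=\al_2=0$.

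Several of our tools are borrowed. The idea of completing smooth densities in a trace norm appears in \cite[Section 2.1.3]{BGSZ} and \cite{BZ}. The use of large multiplicities to make eigenfunctions vanish appears in \cite{GMZ}. The lattice point arguments go back to Jarn\'ik \cite{Jarnik} and to Cilleruelo and C\'ordoba \cite{CC}. We treat short times with biorthogonal functions, as in \cite{FR}, and low frequencies with Haraux's averaging \cite{Haraux}. Our measures are built by applying at every dyadic scale a sampling theorem from compressed sensing \cite{BDJR}, which refines \cite{RV}. Cantor measures are built from $\La(p)$ sets in a similar spirit in \cite{LW}.

Section \ref{S2} reduces the problem to exponential sums and introduces the cluster function $D(L)$. Section \ref{S3} constructs the measures and approximates the corresponding observations. Section \ref{S4} proves the observability inequalities and the lower bounds. Two arithmetic proofs are postponed to Section \ref{S5}.

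The main results are the following.
\begin{enumerate}
\item For all $\al_1,\al_2\in[0,1)$, every observation set satisfies $N(E,1/L)\ge D(L)/C$. Some set with $N(E,1/L)\le C(\log L)^{12}D(L)$ carries a measure satisfying \eqref{obs} and \eqref{adm} for every $T>0$. It has upper box dimension at most $2/3$ (Theorem \ref{main}).
\item For rational exponents, the smallest possible growth of $\log N(E,1/L)$ is $(\log4+o(1))\log L/\log\log L$. Below it, even weak estimates fail (Theorem \ref{rational}).
\item For rational exponents in $(0,1)$, a copy of the middle-third Cantor measure in each of the two sides satisfies \eqref{obs} and \eqref{adm} for every $T>0$ (Corollary \ref{cantor}). The proof uses the degeneracy.
\item For all $\al_1,\al_2\in[0,1)$, there is an observation set of Hausdorff dimension zero, and there is no countable one (Theorem \ref{zero}).
\end{enumerate}
We do not determine the growth of $D(L)$ when an exponent is irrational, and we do not claim \eqref{adm} in the fourth result.

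\section{Preliminary}\label{S2}

The exponents $\al_1,\al_2\in[0,1)$ are fixed throughout, and all constants may depend on them.

\subsection{Spectrum of $\mcA$}

For $i=1,2$, set
\[
\kappa_i=\frac{2-\al_i}2,\qquad \nu_i=\frac{1-\al_i}{2-\al_i},\qquad a_i=\frac{\nu_i}2-\frac14\in\Big(-\frac14,0\Big].
\]
Let $j_{\nu,n}$ be the $n$-th positive zero of the Bessel function $J_\nu$. The normalized Dirichlet eigenpairs of $-\partial_x(x^{\al_i}\partial_x)$ on $(0,1)$ are
\[
\la_n^{(i)}=(\kappa_ij_{\nu_i,n})^2,\qquad
\Phi_n^{(i)}(x)=-\frac{\sqrt{2\kappa_i}}{J_{\nu_i}'(j_{\nu_i,n})}\,x^{\frac{1-\al_i}2}J_{\nu_i}(j_{\nu_i,n}x^{\kappa_i}).
\]
We always write $k=(n,m)\in(\N^*)^2$, and similarly $k'=(n',m')$. The products $\Phi_k=\Phi_n^{(1)}(x_1)\Phi_m^{(2)}(x_2)$ form an orthonormal basis of $L^2(\Om)$ consisting of eigenfunctions of $\mcA$, with eigenvalues $\la_k=\la_n^{(1)}+\la_m^{(2)}$. See \cite{Gueye} and \cite[Section 2.3]{YGZZ}.

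Define real analytic functions $\phi_n^{(i)}$ on $(0,\pi)$ by
\[
\Phi_n^{(i)}(x)=\sqrt{2\kappa_i}\,x^{-\al_i/4}\phi_n^{(i)}(y_i(x)),\qquad y_i(x)=\pi(1-x^{\kappa_i}).
\]
Put $e_l(y)=e^{\im ly}$ and $h_i(y)=e^{\im a_iy}/(2\im)$.

\begin{lemma}\label{bessel}
There are constants $b_i$ such that
\begin{equation}\label{mcmahon}
\la_n^{(i)}=\pi^2\kappa_i^2(n+a_i)^2+b_i+O(n^{-2}).
\end{equation}
Moreover, on every compact interval $I\subset(0,\pi)$,
\begin{equation}\label{hankel}
\phi_n^{(i)}=h_ie_n+\overline{h_i}e_{-n}+r_n^{(i)},\qquad \|r_n^{(i)}\|_{C(I)}\le C_I/n .
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $i$. The expansions of McMahon and Hankel \cite[\S15.53, \S7.21]{Watson} read
\[
j_{\nu,n}=\pi(n+a)-\frac{4\nu^2-1}{8\pi(n+a)}+O(n^{-3}),\quad
J_\nu(z)=\sqrt{\frac2{\pi z}}\Big(\cos\big(z-\tfrac{\nu\pi}2-\tfrac\pi4\big)+O(z^{-1})\Big).
\]
The first gives \eqref{mcmahon}. At $z=j_{\nu,n}(1-y/\pi)$, the cosine equals $(-1)^{n+1}\sin((n+a)y)+O(1/n)$. Also,
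\[
J_\nu'(j_{\nu,n})=-J_{\nu+1}(j_{\nu,n})=(-1)^n\sqrt{2/(\pi j_{\nu,n})}\,(1+O(1/n)).
\]
Hence $\phi_n(y)=\sin((n+a)y)+O(1/n)$ on $I$, which is \eqref{hankel}.
\end{proof}

\subsection{Separation of variables on the boundary}

In what follows, $c=(c_k)$ is a finitely supported sequence and $\|c\|$ is its $\ell^2$ norm. The datum $\vp^0=\sum c_k\la_k^{-1/2}\Phi_k$ has energy norm $\|c\|$. Set
\[
w_k^{(1)}=\big(\la_n^{(1)}/\la_k\big)^{1/2},\quad
w_k^{(2)}=\big(\la_m^{(2)}/\la_k\big)^{1/2},\quad
v_k=\big(w_k^{(1)}\phi_m^{(2)},\,w_k^{(2)}\phi_n^{(1)}\big),
\]
\[
F_c(t)=\big(F_c^1(t),F_c^2(t)\big)=\sum_kc_ke^{\im\la_kt}v_k .
\]
Since $(\Phi_n^{(i)})'(1)=-(2\kappa_i\la_n^{(i)})^{1/2}$, on $\Ga_1^1$ we have
\[
\frac{\partial\vp}{\partial\nu}(1,x_2,t)=-2\sqrt{\kappa_1\kappa_2}\,x_2^{-\al_2/4}F_c^1(t,y_2(x_2)),
\]
and symmetrically on $\Ga_2^1$.

Let $\mu_1$ be the image of $\mm|_{\Ga_1^1}$ under $y_2$, and let $\mu_2$ be the image of $\mm|_{\Ga_2^1}$ under $y_1$. Norms of $F_c(t)$ and $v_k$ are taken in $L^2(\mu_1)\times L^2(\mu_2)$. By \eqref{hankel}, $\sup_k\|v_k\|<\infty$. As $\mm$ has compact support, \eqref{obs} and \eqref{adm} are equivalent, respectively, to
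\[
\|c\|^2\le C\int_0^T\|F_c(t)\|^2\df t
\qquad\text{and}\qquad
\int_0^T\|F_c(t)\|^2\df t\le C\|c\|^2 .
\]
A translation in time does not change $|c_k|$, so such estimates depend only on the length of the time interval. The maps $y_i$ are bi-Lipschitz on compact subsets of $(0,1)$, so they change covering numbers by bounded factors.

\subsection{Spectral clusters}

\begin{definition}\label{defD}
For $L\in\N^*$, let $D(L)$ be the largest cardinality of a set $S\subset(\N^*)^2$ such that
\[
|n-n'|<L,\quad |m-m'|<L,\quad |\la_k-\la_{k'}|\le1\qquad\text{for all }k,k'\in S .
\]
\end{definition}

The function $D$ is nondecreasing, $D(1)=1$, and $D(uL)\le u^2D(L)$ for $u\in\N^*$. A \emph{block} is a finite set of consecutive integers. The \emph{windows} are the sets $W_j=\{k:j\le\la_k<j+1\}$, $j\in\Z$. Two indices are \emph{$R$-neighbours} if $|k-k'|\le R$ and $|\la_k-\la_{k'}|\le R$. By \eqref{mcmahon},
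\begin{equation}\label{zk}
\la_k=|z_k|^2+O(1),\qquad z_k=\big(\pi\kappa_1(n+a_1),\,\pi\kappa_2(m+a_2)\big).
\end{equation}

\begin{lemma}\label{geometry}
There are constants $B\in\N^*$ and $C_0$ such that the following hold for all $R\ge1$ and $\rho\in(0,1]$.
\begin{enumerate}
\item[(1)] For every $\tau\in\R$, a straight line contains at most $B\sqrt R$ indices with $|\la_k-\tau|\le R$.
\item[(2)] If $|k|\ge C_0R^3$ and $k',k''$ are $R$-neighbours of $k$, then $k,k',k''$ are collinear.
\item[(3)] If $w_k^{(1)},w_{k'}^{(1)}\ge\rho$, $|m-m'|\le R$ and $|\la_k-\la_{k'}|\le R$, then $|n-n'|\le C_0R/\rho$.
\item[(4)] For every window $W_j$ and every block $J$,
\[
\sum_{k\in W_j,\ m\in J,\ w_k^{(1)}\le\rho}\big(w_k^{(1)}\big)^2\le C_0\rho\,D(|J|).
\]
\end{enumerate}
Statements (3) and (4) also hold with the two coordinates exchanged.
\end{lemma}

\begin{proof}
(1) If the line contains two lattice points, write its lattice points as $k_0+ld$ with $l\in\Z$ and $d\in\Z^2\setminus\{0\}$. Then $|z_k|^2$ is a quadratic polynomial in $l$ with leading coefficient at least $\pi^2/4$. The real $l$ for which it is within $R+O(1)$ of $\tau$ fill at most two intervals, of length $O(\sqrt R)$.

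(2) Put $u=z_{k'}-z_k$ and $u'=z_{k''}-z_k$. We have $|u|\le\pi R$ and $2z_k\cdot u+|u|^2=O(R)$. So the component of $u$ along $z_k$ is $O(R^2/|k|)$, and the same holds for $u'$. Hence $\det(u,u')=O(R^3/|k|)$. This determinant is an integer multiple of $\pi^2\kappa_1\kappa_2$, so it vanishes if $C_0$ is large.

(3) Since $w_k^{(1)}$ is comparable to $n/|k|$, we have $m+m'\le C(n+n')/\rho$. By \eqref{zk}, $|n-n'|(n+n')\le CR(m+m')$. The claim follows.

(4) By (3), the indices $k\in W_j$ with $m\in J$ and $\rho'/2<w_k^{(1)}\le\rho'$ lie in $C/\rho'$ products of two blocks of length $|J|$. They contribute at most $C\rho'D(|J|)$. Sum over $\rho'=2^{-l}\rho$, $l\ge0$, and enlarge $C_0$.
\end{proof}

Part (4) says that the factor $w_k^{(1)}$, which comes from the normal derivative, compensates for the crowding of tangential frequencies near glancing directions.

\begin{theorem}\label{sizeD}
Let $\ell(L)=\log L/\log\log L$.
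\begin{enumerate}
\item[(1)] For all exponents, $D(L)\le CL^{2/3}$.
\item[(2)] If $\al_1,\al_2\in\Q$, then $\log D(L)=(\log4+o(1))\ell(L)$ as $L\to\infty$. Moreover, there are sets $S_L\subset\{k:|k|<L\}$ on which $\la_k$ varies by at most $1$, with $\log|S_L|\ge(\log4-o(1))\ell(L)$.
\end{enumerate}
\end{theorem}

This theorem is proved in Section \ref{S5}.

\section{Design of the observation set}\label{S3}

We regard $(0,\pi)$ as an arc of $\T=\R/2\pi\Z$. We identify a density $p$ with the measure $p\df y$, and write $\widehat\sigma(\xi)=\int e^{-\im\xi y}\df\sigma$. We fix a Gevrey function $\psi\in C_0^\infty(0,1)$ with
\begin{equation}\label{psi}
\psi\ge0,\qquad\int\psi=1,\qquad|\widehat\psi(\xi)|\le Ce^{-|\xi|^{2/3}}\quad(\xi\in\R),
\end{equation}
and we set $\psi_s(y)=2^s\psi(2^sy)$.

\subsection{Preliminary results for the design}

\begin{definition}
For a trigonometric polynomial $f=\sum f_le_l$, let
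\[
\|f\|_X^2=\inf_\omega\sum_l\frac{|f_l|^2}{\omega_l}.
\]
The infimum runs over all $\omega:\Z\to[0,1]$ such that $\sum_{l\in J}\omega_l\le D(|J|)$ for every block $J$. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. For a real measure $\sigma$ on $\T$, let
\[
\|\sigma\|_*=\sup_{\|f\|_X\le1}\Big|\int|f|^2\df\sigma\Big| .
\]
Let $\|\sigma\|_{*,L}$ be the same supremum, restricted to those $f$ whose spectrum lies in a block of length $L$.

A probability measure $\mu$ with compact support in $(0,\pi)$ is \emph{$D$-smooth} if for every $\e>0$ there is a real trigonometric polynomial $p$ with $\|\mu-p\|_*\le\e$.
\end{definition}

The function $(x,\omega)\mapsto|x|^2/\omega$ is jointly convex, and the weights form a convex set. Hence $\|\cdot\|_X$ is a norm. It is invariant under translation, reflection and multiplication by $e_l$. It dominates the $\ell^2$ norm of the coefficients, and $\|1\|_X=1$. Write $f_J=\sum_{l\in J}f_le_l$. For a block $J$, and for disjoint blocks $J_1,J_2,\dots$, the Cauchy--Schwarz inequality and the definition give
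\begin{equation}\label{Xprop}
\Big(\sum_{l\in J}|f_l|\Big)^2\le D(|J|)\|f\|_X^2,\qquad \sum_j\|f_{J_j}\|_X^2\le\|f\|_X^2 .
\end{equation}

The norm $\|\cdot\|_*$ is monotone on positive measures, and convolution with a probability measure does not increase it. We also have $\|p\|_*\le2\pi\|p\|_\infty$ and, by polarization,
\begin{equation}\label{polar}
\Big|\int f\overline g\df\sigma\Big|\le4\|\sigma\|_*\|f\|_X\|g\|_X .
\end{equation}
In particular $|\widehat\sigma(l)|\le4\|\sigma\|_*$. Thus probability densities in $C_0^\infty(0,\pi)$ are $D$-smooth. Every $D$-smooth $\mu$ satisfies $\|\mu\|_*<\infty$, and $\widehat\mu(l)\to0$ as $|l|\to\infty$.

Let $K_L$ be the Fej\'er kernel, with $\widehat K_L(l)=(1-|l|/L)_+$, and let $V_L=2K_{2L}-K_L$. Then $0\le\widehat V_L\le1$, and $\widehat V_L(l)=1$ for $|l|\le L$.

\begin{lemma}\label{fejer}
For every real measure $\sigma$, we have $\|\sigma*V_L\|_*\le3\|\sigma\|_{*,2L}$. Consequently, a probability measure $\mu$ with compact support in $(0,\pi)$ is $D$-smooth if
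\begin{equation}\label{decay}
\sum_{s\ge0}D(2^s)\sup_{|l|\ge2^s}|\widehat\mu(l)|<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Two integers $l,l'$ lie together in exactly $(L-|l-l'|)_+$ blocks of length $L$. Therefore
\[
|f|^2*K_L=\frac1L\sum_{|J|=L}|f_J|^2 .
\]
These blocks split into $L$ families of disjoint blocks, so \eqref{Xprop} gives $\|\sigma*K_L\|_*\le\|\sigma\|_{*,L}$. This proves the first claim.

For the second, let $\sigma_s=\mu*(V_{2^{s+1}}-V_{2^s})$. Then $\sigma_s=\sigma_s*V_{2^{s+2}}$, and the first claim and \eqref{Xprop} give
\[
\|\sigma_s\|_*\le3D(2^{s+3})\sup_{|l|\ge2^s}|\widehat\mu(l)|.
\]
Hence $\|\mu-\mu*V_{2^s}\|_*\le\sum_{s'\ge s}\|\sigma_{s'}\|_*\to0$.
\end{proof}

With $B$ as in Lemma \ref{geometry}, define
\[
\beta(\mu)=\inf\Big\{\int\Big|\sum_{m\in S}d_m\phi_m^{(i)}\Big|^2\df\mu:\ i\in\{1,2\},\ S\subset\N^*,\ |S|=B,\ \sum_{m\in S}|d_m|^2=1\Big\}.
\]

\begin{lemma}\label{beta}
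Let $\mu$ and $\mu^j$, $j\ge1$, be probability measures on a compact interval $I\subset(0,\pi)$.
\begin{enumerate}
\item[(1)] If $\widehat\mu(l)\to0$ as $|l|\to\infty$, then $\supp\mu$ is infinite and $\beta(\mu)>0$.
\item[(2)] If $\sup_{l\in\Z}|\widehat{\mu^j}(l)-\widehat\mu(l)|\to0$, then $\beta(\mu^j)\to\beta(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We fix $i$ and omit it.

(1) By Wiener's lemma, $\mu$ has no atoms. Its support is therefore infinite, and every nonzero analytic function on $(0,\pi)$ is nonzero in $L^2(\mu)$.

Suppose that $\sum_{p=1}^Bd_p^j\phi_{m_p^j}\to0$ in $L^2(\mu)$, where $m_1^j<\dots<m_B^j$ and the $d^j$ are unit vectors. Pass to a subsequence along which $d^j\to d$, and along which each $m_p^j$ and each difference $m_{p+1}^j-m_p^j$ is either constant or tends to infinity. Group together the indices whose differences are constant. By \eqref{hankel}, the sum equals
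\[
u_0+\sum_q\big(e_{M_q^j}u_q^++e_{-M_q^j}u_q^-\big)+o(1)\quad\text{in }C(I).
\]
Here $q$ labels the groups that tend to infinity, and $M_q^j$ is the first index of the group. The function $u_0$ collects the constant indices, and
\[
u_q^+=h\sum_pd_pe_{m_p^j-M_q^j},\qquad u_q^-=\overline h\sum_pd_pe_{M_q^j-m_p^j},
\]
with sums over the group. These analytic functions do not depend on $j$, and they are not all zero.

The frequencies $0,\pm M_q^j$ move apart. Also $\int e_lu\df\mu\to0$ as $|l|\to\infty$ for every continuous $u$. So the squared norm of the sum tends to $\|u_0\|^2+\sum_q(\|u_q^+\|^2+\|u_q^-\|^2)>0$, a contradiction.

(2) By \eqref{hankel}, $\phi_m\phi_{m'}$ is a sum of nine terms $e_lu$, with $u$ in a fixed compact subset of $C(I)$. This subset has a finite $\e$-net of trigonometric polynomials for each $\e>0$. Hence $\int\phi_m\phi_{m'}\df(\mu^j-\mu)\to0$ uniformly in $m,m'$, which proves (2).
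\end{proof}

\subsection{Construction of thin measures}

\begin{lemma}[{\cite[Theorem 1.1]{BDJR}}]\label{sampling}
There are absolute constants $\delta_0,C_1>0$ with the following property. Let $Y_1,\dots,Y_N$ be independent copies of a random vector $Y\in\mathbb C^L$ whose coordinates have modulus at most $1$. Let $\mathcal F\subset\{f\in\mathbb C^L:\|f\|_{\ell^1}^2\le D\}$ and $0<\delta<\delta_0$, and assume
\[
N\ge C_1\delta^{-2}D\log(eL)\log^2(D/\delta).
\]
Then, with probability greater than $1-2\exp(-\delta^2N/D)$,
\[
\sup_{f\in\mathcal F}\Big|\frac1N\sum_{j=1}^N|\langle f,Y_j\rangle|^2-\mathbb E|\langle f,Y\rangle|^2\Big|
\le C_1\delta\Big(1+\sup_{f\in\mathcal F}\mathbb E|\langle f,Y\rangle|^2\Big).
\]
\end{lemma}

\begin{theorem}\label{construct}
Every compact interval $I\subset(0,\pi)$ of positive length carries a $D$-smooth measure $\mu$ whose support can be covered, for every $L\ge2$, by $C(\log L)^{12}D(L)$ intervals of length $1/L$.
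\end{theorem}

\begin{proof}
{\it Step 1. Parameters.} The infinite convolution $\Psi_s=\psi_s*\psi_{s+1}*\cdots$ is a smooth probability density supported in $[0,2^{1-s}]$. Put $L_s=s^22^s$ and $N_s=s^8D(2L_s)$. By \eqref{psi}, for large $s$,
\begin{equation}\label{tail}
\sum_{|l|>L_s}|\widehat\Psi_s(l)|\le C2^s\int_{s^2}^\infty e^{-\xi^{2/3}}\df\xi\le2^{-s}.
\end{equation}

Let $\varpi$ be any probability measure on $\T$. We use Lemma \ref{sampling} with $\delta=s^{-2}$ and $Y=(e_{-l}(y))_{0\le l<2L_s}$, where $y$ has law $\varpi$. For $\mathcal F$ we take the coefficient vectors of the polynomials with spectrum in $[0,2L_s)$ and $\|f\|_X\le1$. By \eqref{Xprop}, we may take $D=D(2L_s)\le4L_s^2$. The required number of samples is $O(s^7D(2L_s))$, which is less than $N_s$ for large $s$. So there is a probability measure $\eta$, carried by at most $N_s$ points of $\supp\varpi$, such that
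\begin{equation}\label{onestep}
\|\eta-\varpi\|_{*,2L_s}\le C_1s^{-2}(1+\|\varpi\|_*).
\end{equation}
Fix $s_0$ such that $2^{1-s_0}\le|I|$ and all of the above holds for $s\ge s_0$.

{\it Step 2. Iteration.} Let $\eta_{s_0}$ be the unit mass at the left endpoint of $I$. For $s>s_0$, put $\varpi_s=\eta_{s-1}*\psi_{s-1}$, and let $\eta_s$ be given by \eqref{onestep} with $\varpi=\varpi_s$. Define
\[
\mu^s=\eta_s*\Psi_s,\qquad E_s=\supp\eta_s+[0,2^{1-s}].
\]
Then $\supp\mu^s\subset E_s\subset E_{s-1}\subset I$, and
\[
\mu^s-\mu^{s-1}=(\eta_s-\varpi_s)*\Psi_s .
\]

{\it Step 3. Convergence.} Let $U$ be the uniform probability measure on $[-2^{2-s},2^{1-s}]$. The density $\Psi_{s-1}*U$ equals $2^{s-1}/3$ on $[0,2^{1-s}]$. Hence $\psi_{s-1}\le3\|\psi\|_\infty\Psi_{s-1}*U$. Convolving with $\eta_{s-1}$ gives
\[
\|\varpi_s\|_*\le3\|\psi\|_\infty\|\mu^{s-1}\|_* .
\]
By \eqref{tail}, $\mu^s-\mu^{s-1}$ differs from $(\eta_s-\varpi_s)*V_{L_s}*\Psi_s$ by a density bounded by $2^{-s}$. Lemma \ref{fejer} and \eqref{onestep} now yield
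\[
\|\mu^s-\mu^{s-1}\|_*\le3\|\eta_s-\varpi_s\|_{*,2L_s}+C2^{-s}\le Cs^{-2}\big(1+\|\mu^{s-1}\|_*\big).
\]
Since $\prod(1+Cs^{-2})<\infty$, the norms $\|\mu^s\|_*$ are bounded. Therefore $\|\mu^s-\mu^{s-1}\|_*\le Cs^{-2}$.

In particular the Fourier coefficients of $\mu^s$ converge, so $\mu^s$ converges weakly to a probability measure $\mu$ on $\bigcap E_s$. Testing against each $|f|^2$ gives $\|\mu-\mu^s\|_*\le C/s$. Each $\mu^s$ has a smooth density, so $\mu$ is $D$-smooth.

Finally, $E_s$ is a union of at most $N_s\le4s^{12}D(2^s)$ intervals of length $2^{1-s}$. For large $L$, choose $s$ with $2^{s-2}<L\le2^{s-1}$ and use $D(2^s)\le16D(L)$.
\end{proof}

The next lemma gives much smaller supports, but it controls only the Fourier coefficients.

\begin{lemma}\label{thin}
Let $\rho$ be a smooth probability density with compact support in an open set $U\subset(0,\pi)$. For all large $j$ there are a union $E^j\subset U$ of $j^2$ closed intervals of length $2^{-j}$, and a smooth probability density $\rho^j$ supported in the interior of $E^j$, such that $\sup_{l\in\Z}|\widehat{\rho^j}(l)-\widehat\rho(l)|\to0$.
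\end{lemma}

\begin{proof}
Let $\eta$ be the empirical measure of $j^2$ independent points with law $\rho$. By Hoeffding's inequality, the probability that $|\widehat\eta(l)-\widehat\rho(l)|>j^{-1/4}$ for some integer $|l|\le4^j$ is at most $C4^j\exp(-j^{3/2}/C)$. For large $j$, choose an outcome for which this does not happen. Put $\rho^j=\eta*\psi_j$ and $E^j=\supp\eta+[0,2^{-j}]$. In the identity
\[
\widehat{\rho^j}-\widehat\rho=(\widehat\eta-\widehat\rho)\widehat\psi_j+\widehat\rho\,(\widehat\psi_j-1),
\]
both terms tend to zero uniformly on $\Z$.
\end{proof}

\subsection{Approximation}

\begin{theorem}\label{approx}
Let $\mu_1,\mu_2$ be $D$-smooth. Then
\begin{equation}\label{unitadm}
\int_{t_0}^{t_0+1}\|F_c(t)\|^2\df t\le C\|c\|^2\qquad\text{for all }t_0\in\R .
\end{equation}
Moreover, let $\chi\in C_0^\infty(\R)$ with $0\le\chi\le1$, and put $\mcQ(c)=\int\chi(t)\|F_c(t)\|^2\df t$. For every $\e>0$ there are $R\ge1$ and a Hermitian form $\mcQ'(c)=\sum q_{kk'}c_k\overline{c_{k'}}$ such that
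\[
|\mcQ(c)-\mcQ'(c)|\le\e\|c\|^2\quad\text{for all }c,
\]
and $q_{kk'}=0$ unless $k$ and $k'$ are $R$-neighbours.
\end{theorem}

\begin{proof}
By symmetry it suffices to treat the component $F_c^1$. We write $w_k,\phi_m,h,r_m,\mu$ for $w_k^{(1)},\phi_m^{(2)},h_2,r_m^{(2)},\mu_1$. Let $I\subset(0,\pi)$ be a compact interval containing $\supp\mu$.

{\it Step 1. One window.} Let $c$ be supported in $W=\{k\in W_j:w_k\le\rho\}$, where $0<\rho\le1$. By Lemma \ref{geometry}(4), the weight
\[
\omega_m=(C_0\rho)^{-1}\sum_{n:\,k\in W}w_k^2
\]
is allowed in the definition of $\|\cdot\|_X$. The Cauchy--Schwarz inequality in $n$ then gives
\begin{equation}\label{w1}
\Big\|\sum c_kw_ke_{\pm m}\Big\|_X^2\le C_0\rho\|c\|^2 .
\end{equation}
By Lemma \ref{geometry}(1), each value of $m$ occurs at most $B$ times in $W_j$. So for any $g_m\in C(I)$,
\begin{equation}\label{w2}
\Big\|\sum c_kw_kg_m\Big\|_{C(I)}^2\le B\rho^2\|c\|^2\sum_m\|g_m\|_{C(I)}^2 .
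\end{equation}
Together with \eqref{hankel} and $\|\mu\|_*<\infty$, these bounds imply
\begin{equation}\label{w3}
\Big\|\sum c_kw_k\phi_m\Big\|_{L^2(\mu)}^2\le C\rho\|c\|^2 .
\end{equation}

{\it Step 2. Summing the windows.} Let $G=\sum_jG_j$ be a finite sum, where $G_j(t)=\sum_{k\in W_j}e^{\im\la_kt}u_k$ and $u_k\in L^2(\mu)$. Choose an integrable function $\chi_0\ge\mathbf 1_{[0,1]}$ whose Fourier transform is supported in $[-1,1]$. In $\int\chi_0(t-t_0)\|G(t)\|^2\df t$, the cross terms with $|j-j'|\ge2$ vanish. Hence
\begin{equation}\label{sumwin}
\int_{t_0}^{t_0+1}\|G(t)\|^2\df t\le C\sum_j\sup_t\|G_j(t)\|^2 .
\end{equation}
With \eqref{w3} for $\rho=1$, this proves \eqref{unitadm}.

{\it Step 3. Replacing the eigenfunctions.} Let $\delta\in(0,1)$. Choose trigonometric polynomials $\tilde h$ and $\tilde r_m$, with $\tilde r_m=0$ for large $m$, such that
\[
\|h-\tilde h\|_{C(I)}^2+\sum_m\|r_m-\tilde r_m\|_{C(I)}^2\le\delta .
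\]
Put
\[
\tilde\phi_m=\tilde he_m+\overline{\tilde h}e_{-m}+\tilde r_m,\qquad
G_c(t)=\sum_{w_k>\delta}c_kw_ke^{\im\la_kt}\tilde\phi_m .
\]
We estimate $F_c^1-G_c$ window by window. For the terms with $w_k\le\delta$, use \eqref{w3} with $\rho=\delta$. For the others, use \eqref{w1} and \eqref{w2} with $\rho=1$. Then \eqref{sumwin} gives
\[
\int_{t_0}^{t_0+1}\|F_c^1-G_c\|_{L^2(\mu)}^2\df t\le C\delta\|c\|^2 .
\]
Thus $G_c$ also satisfies \eqref{unitadm}, and replacing $F_c^1$ by $G_c$ changes the form by at most $C\sqrt\delta\|c\|^2$. Fix $\delta$ so that this is at most $\e\|c\|^2/6$.

{\it Step 4. Replacing $\chi$ and $\mu$.} Choose a real Schwartz function $\tilde\chi$ with compactly supported Fourier transform, such that $\sum_{l\in\Z}\sup_{[l,l+1]}|\chi-\tilde\chi|$ is small. By \eqref{unitadm} for $G_c$, we can arrange that replacing $\chi$ by $\tilde\chi$ costs at most $\e\|c\|^2/6$.

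Let $c^j$ be the restriction of $c$ to $W_j$. By \eqref{w1} and the triangle inequality in $X$,
\[
\sup_t\|G_{c^j}(t)\|_X\le C_\delta\|c^j\| .
\]
Also, $\int\tilde\chi\,G_{c^j}\overline{G_{c^{j'}}}\df t=0$ when $|j-j'|$ exceeds a constant depending on $\tilde\chi$. So \eqref{polar} gives, for every real trigonometric polynomial $p$,
\[
\Big|\int\tilde\chi(t)\int_\T|G_c(t)|^2\df(\mu-p)\df t\Big|\le C_{\delta,\tilde\chi}\|\mu-p\|_*\|c\|^2 .
\]
Choose $p$ so that the right-hand side is at most $\e\|c\|^2/6$.

The resulting form has entries
\[
w_kw_{k'}\int\tilde\chi(t)e^{\im(\la_k-\la_{k'})t}\df t\int_\T\tilde\phi_m\overline{\tilde\phi_{m'}}\,p\df y
\]
when $w_k,w_{k'}>\delta$, and its other entries are zero. The spectrum of $\tilde\phi_m$ lies within a fixed distance of $\{m,-m\}$. So for a nonzero entry both $|\la_k-\la_{k'}|$ and $|m-m'|$ are bounded. Lemma \ref{geometry}(3) then bounds $|n-n'|$.
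\end{proof}

\section{Observability}\label{S4}

In Subsections \ref{S41} and \ref{S42}, $\mu_1$ and $\mu_2$ are probability measures with compact support in $(0,\pi)$, and $\beta=\min\{\beta(\mu_1),\beta(\mu_2)\}$.

\subsection{Observability at high frequencies}\label{S41}

By \eqref{mcmahon}, we can fix $\La_0$ such that $|\la_n^{(i)}-\la_{n'}^{(i)}|>1$ whenever $\la_n^{(i)}\ge\La_0/2$ and $n'\ne n$.

\begin{lemma}\label{line}
For every $T>0$ there is $\gamma_T>0$, independent of $\mu_1$ and $\mu_2$, such that
\[
\int_0^T\|F_c(t)\|^2\df t\ge\gamma_T\beta\|c\|^2
\]
whenever the support $P$ of $c$ lies on a straight line and in $\{\la_k\ge\La_0\}$.
\end{lemma}

\begin{proof}
For $k\in P$, define
\[
g_k(\tau)=\widehat\psi\big(T(\la_k-\tau)\big)\prod_{k'\in P,\ |\la_{k'}-\la_k|>1}\frac{\la_{k'}-\tau}{\la_{k'}-\la_k}.
\]
Let $u=|\tau-\la_k|$. By Lemma \ref{geometry}(1), the logarithm of the modulus of the product is at most
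\[
\sum_{k'}\log\Big(1+\frac u{|\la_{k'}-\la_k|}\Big)\le\int_1^\infty\frac{B\sqrt R\,u}{R(R+u)}\df R\le\pi B\sqrt u .
\]
So \eqref{psi} gives $|g_k(\tau)|\le C_T(1+u)^{-2}$. Using Lemma \ref{geometry}(1) again, we obtain
\begin{equation}\label{schur}
\int_\R|g_k|\df\tau\le C_T,\qquad\sum_{k\in P}|g_k(\tau)|\le C_T .
\end{equation}

The product is a polynomial in $\tau$. Hence $g_k(\tau)=\int\theta_k(t)e^{\im\tau t}\df t$ for some $\theta_k\in C_0^\infty(0,T)$. With $H(\tau)=\int_0^TF_c(t)e^{-\im\tau t}\df t$, we get
\begin{equation}\label{moment}
\frac1{2\pi}\int g_kH\df\tau=\int\theta_kF_c\df t
=c_kv_k+\sum_{k'\in P\setminus\{k\},\ |\la_{k'}-\la_k|\le1}g_k(\la_{k'})c_{k'}v_{k'} .
\end{equation}
There are at most $B$ terms on the right.

By symmetry, assume $\la_n^{(1)}\ge\la_k/2$. Then $(w_k^{(1)})^2\ge1/2$. By the choice of $\La_0$, every $k'$ in the last sum has $m'\ne m$. The first component of \eqref{moment} therefore has squared norm at least $\beta|c_k|^2/2$. By the Cauchy--Schwarz inequality and \eqref{schur},
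\[
\beta|c_k|^2\le C_T\int|g_k(\tau)|\,\|H(\tau)\|^2\df\tau .
\]
Sum over $k\in P$, and use \eqref{schur} and Plancherel's theorem.
\end{proof}

\begin{theorem}\label{high}
Let $\mu_1,\mu_2$ be $D$-smooth and let $T>0$. There is $\La$ such that
\[
\int_0^T\|F_c(t)\|^2\df t\ge\tfrac12\gamma_{T/3}\,\beta\,\|c\|^2
\]
for all $c$ supported in $\{\la_k\ge\La\}$.
\end{theorem}

\begin{proof}
We have $\beta>0$ by Lemma \ref{beta}(1). Apply Theorem \ref{approx} with $\e=\gamma_{T/3}\beta/4$ and with a function $\chi$ supported in $[0,T]$ and equal to $1$ on $[T/3,2T/3]$. Choose $\La\ge\La_0$ such that $\la_k\ge\La$ implies $|k|\ge C_0R^3$.

Join two points of $\supp c$ by an edge if they are $R$-neighbours. By Lemma \ref{geometry}(2), all edges at a given vertex are parallel. So each connected component $P$ lies on a line. Let $c_P$ be the restriction of $c$ to $P$. The form $\mcQ'$ does not couple different components, and therefore
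\[
\mcQ(c)\ge\sum_P\mcQ'(c_P)-\e\|c\|^2\ge\sum_P\mcQ(c_P)-2\e\|c\|^2 .
\]
By Lemma \ref{line}, $\mcQ(c_P)\ge\gamma_{T/3}\beta\|c_P\|^2$. The theorem follows.
\end{proof}

\subsection{Observability for the original equation}\label{S42}

The next lemma is a version of Haraux's argument \cite{Haraux} that does not require admissibility.

\begin{lemma}\label{low}
Suppose that $\supp\mu_1$ is infinite, and that $\|c\|^2\le C\int_0^T\|F_c\|^2\df t$ for all $c$ supported in $\{\la_k\ge\La\}$. Then $\|c\|^2\le C'\int_0^{2T}\|F_c\|^2\df t$ for all $c$.
\end{lemma}

\begin{proof}
Let $\tau_1,\dots,\tau_p$ be the distinct eigenvalues below $\La$, and let $c''$ be the restriction of $c$ to $\{\la_k\ge\La\}$. Consider the operators
\[
H_jF(t)=F(t)-\frac pT\int_0^{T/p}e^{-\im\tau_js}F(t+s)\df s .
\]
The product $H_1\cdots H_p$ is bounded from $L^2(0,2T)$ to $L^2(0,T)$. It multiplies $c_k$ by a number that vanishes for $\la_k<\La$ and is bounded away from zero for $\la_k\ge\La$. The hypothesis then gives $\|c''\|\le C\|F_c\|_{L^2(0,2T)}$.

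Next, choose $\theta_j\in C_0^\infty(0,T)$ with $\int\theta_je^{\im\tau_lt}\df t=\delta_{jl}$. The $v_k$ are bounded and $\sum_k|\widehat\theta_j(-\la_k)|^2<\infty$. Integrating $F_c$ against $\theta_j$ therefore gives
\[
\Big\|\sum_{\la_k=\tau_j}c_kv_k\Big\|\le C\|F_c\|_{L^2(0,T)}+C\|c''\| .
\]
The indices in this sum have distinct values of $m$. The functions $\phi_m^{(2)}$ are analytic and linearly independent, and $\supp\mu_1$ is infinite and compact. So these finitely many $v_k$ are linearly independent, which bounds the remaining coefficients.
\end{proof}

Theorems \ref{approx} and \ref{high} and Lemmas \ref{beta} and \ref{low} together prove the following criterion.

\begin{theorem}\label{criterion}
If $\mu_1$ and $\mu_2$ are $D$-smooth, then $\mm$ satisfies \eqref{obs} and \eqref{adm} for every $T>0$.
\end{theorem}

\begin{remark}
Arc length on $\Ga^+$ dominates a multiple of any smooth compactly supported density. So the time $T_0$ of \cite{YGZZ} is sufficient but not minimal.
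\end{remark}

\begin{corollary}\label{cantor}
Let $\al_1,\al_2\in(0,1)\cap\Q$. Suppose that the restriction of $\mm$ to each of $\Ga_1^1$ and $\Ga_2^1$ is an affine copy of the natural probability measure on the middle-third Cantor set, with compact support in that side. Then \eqref{obs} and \eqref{adm} hold for every $T>0$.
\end{corollary}

\begin{proof}
By a theorem of Kaufman \cite{Kaufman}, in the form \cite[Corollary 3.3]{MS}, the image of the Cantor measure under a $C^2$ map of $\R$ with positive second derivative has Fourier transform $O(|\xi|^{-\sigma})$ for some $\sigma>0$. Since $\al_i>0$, we have
\[
y_i''(x)=\pi\kappa_i(1-\kappa_i)x^{\kappa_i-2}>0 .
\]
So the restriction of $y_i$ to a compact subinterval of $(0,1)$ extends to such a map, and $\mu_1,\mu_2$ have power Fourier decay. By Theorem \ref{sizeD}(2), $D(L)=L^{o(1)}$. Hence \eqref{decay} holds, and Theorem \ref{criterion} applies.
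\end{proof}

\subsection{Minimal observation sets}

\begin{theorem}\label{main}
Let $\al_1,\al_2\in[0,1)$.
\begin{enumerate}
\item[(1)] If a compact set $E\subset\Ga^+$ is an observation set in some time, then there is $C$ such that $N(E,1/L)\ge D(L)/C$ for all $L\in\N^*$.
\item[(2)] Let $I_1\subset\Ga_1^1$ and $I_2\subset\Ga_2^1$ be nonempty open segments. There is a compact set $E\subset I_1\cup I_2$ with
\[
N(E,1/L)\le C(\log L)^{12}D(L)\qquad(L\ge2)
\]
that carries a measure satisfying \eqref{obs} and \eqref{adm} for every $T>0$.
\end{enumerate}
In particular, the least upper box dimension of an observation set is
\[
\limsup_{L\to\infty}\frac{\log D(L)}{\log L}\le\frac23 .
\]
\end{theorem}

\begin{proof}
Part (2) follows from Theorems \ref{construct} and \ref{criterion}. The last assertion follows from (1), (2) and Theorem \ref{sizeD}(1). It remains to prove (1).

Let $\mathcal H=L^2(0,T;L^2(\mu_1)\times L^2(\mu_2))$, and suppose that $\|F_c\|_{\mathcal H}^2\ge\gamma\|c\|^2$ with $\gamma>0$. Let $S$ be a set as in Definition \ref{defD} with $|S|=D(L)$. Fix $k_0=(n_0,m_0)\in S$ and $\e\in(0,1)$, and put $N=N(E,1/L)\ge1$. The constants below do not depend on $L$ or $\e$.

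Divide $(0,T)$ into at most $C/\e$ intervals of length at most $\e$. Divide each $\supp\mu_i$ into at most $CN/\e$ Borel sets of diameter at most $\e/L$. Call the products of these sets cells. Let $V\subset\mathcal H$ consist of the pairs whose first component is, on each cell, a linear combination of $e^{\im\la_{k_0}t\pm\im(m_0+a_2)y}$, and whose second component is, on each cell, a linear combination of $e^{\im\la_{k_0}t\pm\im(n_0+a_1)y}$. Then $\dim V\le CN\e^{-2}$.

For $k\in S$, the functions $e^{\im(\la_k-\la_{k_0})t\pm\im(m-m_0)y}$ vary by at most $2\e$ on each cell. The same holds with $n-n_0$ in place of $m-m_0$. By \eqref{hankel},
\[
\dist(e^{\im\la_kt}v_k,V)^2\le C(\e^2+m^{-2}+n^{-2}).
\]
Each value of $m$ or $n$ occurs at most $B$ times in $S$. Let $\Pi$ be the orthogonal projection onto $V$. Summing over $S$, we find that the map $c\mapsto(1-\Pi)F_c$ on $\ell^2(S)$ has squared Hilbert--Schmidt norm at most $C\e^2|S|+C$.

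This map coincides with $c\mapsto F_c$ on the subspace $\{c:\Pi F_c=0\}$, whose dimension is at least $|S|-\dim V$. Consequently,
\[
\gamma\big(|S|-CN\e^{-2}\big)\le C\e^2|S|+C .
\]
Choosing $\e$ with $C\e^2\le\gamma/2$ gives $|S|\le C'N$.
\end{proof}

\begin{theorem}\label{rational}
Let $\al_1,\al_2\in[0,1)\cap\Q$, and recall that $\ell(L)=\log L/\log\log L$.
\begin{enumerate}
\item[(1)] The set $E$ of Theorem \ref{main}(2) satisfies
\[
\lim_{L\to\infty}\frac{\log N(E,1/L)}{\ell(L)}=\log4 .
\]
\item[(2)] Let $E\subset\Ga^+$ be a nonempty compact set with $\liminf_{L\to\infty}\log N(E,1/L)/\ell(L)<\log4$. Then there are no $T>0$, $q\ge0$ and $C$ such that
\[
\|\mcA^{-q}\vp^0\|_{L^2(\Om)}\le C\sup_{E\times[0,T]}\Big|\frac{\partial\vp}{\partial\nu}\Big|
\]
for all finite sums $\vp^0$ of eigenfunctions.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from Theorems \ref{main} and \ref{sizeD}(2), because $\log\log L=o(\ell(L))$.

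For (2), let $c$ be a unit vector supported in the set $S_L$ of Theorem \ref{sizeD}(2). Let $\tau$ be one of the eigenvalues indexed by $S_L$. Poisson's integral for $J_\nu$ \cite[\S3.3]{Watson} gives
\[
\Phi_m^{(2)}(x)=C_mx^{1-\al_2}\int_{-1}^1e^{\im j_{\nu_2,m}x^{\kappa_2}u}(1-u^2)^{\nu_2-\frac12}\df u,\qquad|C_m|\le Cm^{\nu_2+\frac12}\le Cm .
\]
So on $\Ga_1^1$ we can write
\[
\frac{\partial\vp}{\partial\nu}=e^{\im\tau t}x_2^{1-\al_2}G(t,Lx_2^{\kappa_2}),
\]
where $G$ depends linearly on $c$. We have $|\la_k-\tau|\le1$, $j_{\nu_2,m}\le CL$ and $\sum|c_k|m\le L^2$. Hence all derivatives of $G$ of order $p$ are bounded on $\R^2$ by $C^{p+1}L^2$. The same holds on $\Ga_2^1$.

Choose at most $N=N(E,1/L)$ points of $E$ such that every point of $E$ is within $1/L$ of a chosen point on the same side. Put $p=\lceil\log L\rceil$. At each chosen point, require all derivatives of the corresponding $G$ of order less than $p$ to vanish at $t=0$. These are at most $Np^2$ linear conditions on $c$.

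Along some sequence $L\to\infty$ we have $Np^2<|S_L|$, so a unit vector $c$ satisfies these conditions. Taylor's formula then gives
\[
\sup_{E\times[0,T]}\Big|\frac{\partial\vp}{\partial\nu}\Big|\le\frac{L^2C_{T,E}^{\,p}}{p!}=L^{-\log\log L+O(1)} .
\]
On the other hand, $\|\mcA^{-q}\vp^0\|_{L^2(\Om)}\ge L^{-2q-1}/C_q$. Letting $L\to\infty$ proves (2).
\end{proof}

The lower bounds above concern covering numbers. The last theorem shows that there is no positive lower bound on the Hausdorff dimension, whatever the growth of $D$. The reason is that two very thin sets can share the frequencies between them.

\begin{theorem}\label{zero}
Let $\al_1,\al_2\in[0,1)$.
\begin{enumerate}
\item[(1)] There are compact sets $E',E''\subset\Ga^+$, each of lower box dimension zero, whose union is an observation set in every time $T>0$. In particular, this observation set has Hausdorff dimension zero.
\item[(2)] No purely atomic finite measure with compact support in $\Ga^+$ satisfies \eqref{obs}, for any $T>0$. In particular, every observation set is uncountable.
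\end{enumerate}
\end{theorem}

\begin{proof}
Part (2) is proved in Section \ref{S5}. For (1) we take $\mu_1=\mu_2$, and we write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)^2$.

{\it Step 1. Construction.} Let $E_1=E_2$ be a compact interval in $(0,\pi)$, and let $\rho_1=\rho_2$ be a smooth probability density supported in its interior. Put $b=\beta(\rho_1)/2>0$. We construct smooth probability densities $\rho_s$, compact sets $E_s$ and numbers $\La_s\uparrow\infty$, with $\La_1\ge1$, such that the following hold.
\begin{enumerate}
\item[(a)] We have $\beta(\rho_s)>b$, and $\rho_s$ is supported in the interior of $E_s$. The set $E_{s+2}\subset E_s$ is a union of $j^2$ intervals of length $2^{-j}$, for some $j\ge s$.
\item[(b)] If $T\in\{1,\frac12,\dots,\frac1s\}$ and $c$ is supported in $\{\la_k\ge\La_s\}$, then
\[
\int_0^T\|F_c\|_{\rho_s}^2\df t\ge\tfrac12\gamma_{T/3}\,b\,\|c\|^2 .
\]
\item[(c)] We have $\sup_l|\widehat\rho_{s+2}(l)-\widehat\rho_s(l)|\le2^{-s}$. If $c$ is supported in $\{\la_k\le\La_{s+1}^4\}$, then for all $t$,
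\[
\big|\|F_c(t)\|_{\rho_{s+2}}^2-\|F_c(t)\|_{\rho_s}^2\big|\le2^{-s}\|c\|^2 .
\]
\end{enumerate}
Once $\rho_s$ is known, Theorem \ref{high} provides $\La_s$. Once $\La_{s+1}$ is known, we obtain $\rho_{s+2}$ and $E_{s+2}$ by applying Lemma \ref{thin} to $\rho_s$, with $j$ large. Property (a) then follows from Lemma \ref{beta}(2). The second part of (c) follows from weak convergence, since it involves only finitely many indices.

By (c), the odd and even subsequences converge weakly to probability measures $\mu'$ and $\mu''$. Their Fourier coefficients tend to zero, being uniform limits of such sequences. By (a), their supports have lower box dimension zero. Let $E'$ and $E''$ be the corresponding subsets of $\Ga^+$, and let $\mu=(\mu'+\mu'')/2$.

{\it Step 2. Frequency bands.} Fix $T$ with $1/T\in\N^*$. Let $s\ge1/T$, and let $c$ be supported in $\{\La_s\le\la_k\le\La_{s+1}^4\}$. By (b) and (c),
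\[
\int_0^T\|F_c\|_\mu^2\df t\ge\tfrac12\big(\tfrac12\gamma_{T/3}b-2^{1-s}\big)\|c\|^2 .
\]
Put $\mathcal B_j=\{k:2^{j/2}\le\la_k\le2^{2j}\}$. If $\La_s\le2^{j/2}<\La_{s+1}$, then $2^{2j}<\La_{s+1}^4$. Hence, for all large $j$ and with $C$ independent of $j$,
\begin{equation}\label{band}
\|c\|^2\le C\int_T^{2T}\|F_c\|_\mu^2\df t\qquad\text{whenever }\supp c\subset\mathcal B_j .
\end{equation}

{\it Step 3. Summing the bands.} Let $g=\psi'$ and $g_j(t)=2^jg(2^jt)$. Then $|\widehat g(\xi)|\le C\min\{|\xi|,|\xi|^{-2}\}$. Also $|\widehat g|\ge1/4$ on $[1/2,1]$, since $\operatorname{Re}\widehat\psi\ge\cos1$ there.

For any $c$, we have $g_j*F_c=F_{c^j}$ with $c_k^j=\widehat g(2^{-j}\la_k)c_k$. There are $O(\la)$ indices with $\la_k\le\la$, so
\[
\sum_{k\notin\mathcal B_j}|\widehat g(2^{-j}\la_k)|^2\le C2^{-j/2},
\qquad\text{and hence}\qquad
\sum_{k\notin\mathcal B_j}|c_k^j|\le C2^{-j/4}\|c\| .
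\]
Apply \eqref{band} to the restriction of $c^j$ to $\mathcal B_j$. Since the $v_k$ are bounded, we get
\[
\|c^j\|^2\le C\int_T^{2T}\|g_j*F_c\|_\mu^2\df t+C2^{-j/2}\|c\|^2 .
\]

Let $j_0$ be large, with $2^{-j_0}\le T$. For $j\ge j_0$, we have $g_j*F_c=g_j*(\mathbf 1_{(0,2T)}F_c)$ on $(T,2T)$. Moreover $\sum_j|\widehat g(2^{-j}\xi)|^2\le C$. Sum over $j\ge j_0$ and use Plancherel's theorem. For $c$ supported in $\{\la_k\ge2^{j_0}\}$, this gives
\[
\frac1{16}\|c\|^2\le\sum_{j\ge j_0}\|c^j\|^2\le C\int_0^{2T}\|F_c\|_\mu^2\df t+C2^{-j_0/2}\|c\|^2 .
\]
The last term is absorbed when $j_0$ is large. The support of $\mu$ is infinite by Lemma \ref{beta}(1), so Lemma \ref{low} gives \eqref{obs} in time $4T$. Since $T$ can be taken arbitrarily small, (1) follows.
\end{proof}

\begin{remark}
For rational exponents, Theorem \ref{rational}(2) applies to $E'$ and to $E''$. Neither set alone gives an estimate with a finite loss of derivatives in any time. Their union gives \eqref{obs} in every time.
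\end{remark}

\section{Appendix}\label{S5}

This section contains the two arithmetic proofs.

\begin{proof}[Proof of Theorem \ref{sizeD}]
Let $S$ be a nonempty set as in Definition \ref{defD}.

{\it Step 1. General exponents.} Fix $k_0\in S$ and put $K=|k_0|$. If $K$ is bounded, then so is $|S|$. Assume therefore that $K$ is large. By \eqref{zk}, the points $z_k$, $k\in S$, lie within $C/K$ of the circle of radius $|z_{k_0}|$ centred at the origin. They also lie within $C\min\{L,K\}$ of $z_{k_0}$. So, for a small fixed $\delta>0$, we can split $S$ into at most
\[
C_\delta\big(1+\min\{L,K\}K^{-1/3}\big)\le2C_\delta L^{2/3}
\]
parts of diameter at most $\delta K^{1/3}$. Each part is collinear by Lemma \ref{geometry}(2), and so has at most $B$ elements by Lemma \ref{geometry}(1). This proves (1).

{\it Step 2. Upper bound for rational exponents.} Now $\kappa_i$ and $a_i$ are rational. Choose $q\in\N^*$ such that $M_i=q\kappa_i>0$ and $R_i=q\kappa_ia_i\le0$ are integers, and consider the Gaussian integers
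\[
Z_k=(M_1n+R_1)+\im(M_2m+R_2).
\]
By \eqref{zk}, $\la_k=(\pi/q)^2|Z_k|^2+O(1)$. So the integer $|Z_k|^2$ takes a bounded number of values on $S$. It suffices to bound the size of a set $S'\subset\Z[\im]$ of diameter at most $H=CL$ whose elements all have the same norm $|Z|^2=N$.

The number of Gaussian integers of norm $N$ is at most $4d(N)$, where $d$ is the divisor function. This bounds $|S'|$ if $N\le H^2$.

If $N>H^2$, factor one element of $S'$ into Gaussian primes $\zeta_1\cdots\zeta_s$. By unique factorization, each element of $S'$ is a unit times $\zeta_1'\cdots\zeta_s'$, with $\zeta_j'\in\{\zeta_j,\overline{\zeta_j}\}$. Let $t$ be the least index with $|\zeta_1\cdots\zeta_t|>H$. Two distinct elements of $S'$ cannot have the same partial product $\zeta_1'\cdots\zeta_t'$, since it would divide their difference. This partial product takes at most $8d(N')$ values, where $N'=|\zeta_1\cdots\zeta_{t-1}|^2\le H^2$.

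In both cases $|S'|\le8\max_{N'\le H^2}d(N')$. Wigert's bound $\log d(N)\le(\log2+o(1))\ell(N)$ \cite[Theorem 317]{HW} now gives $\log D(L)\le(\log4+o(1))\ell(L)$.

{\it Step 3. Lower bound for rational exponents.} Let $M=M_1M_2$. Let $p_1<\dots<p_r$ be the first $r$ primes that are congruent to $1$ modulo $4$ and do not divide $M$, and write $p_j=\zeta_j\overline{\zeta_j}$. The $2^r$ products $\zeta_1'\cdots\zeta_r'$, with $\zeta_j'\in\{\zeta_j,\overline{\zeta_j}\}$, are distinct and invertible modulo $M$. By the prime number theorem for arithmetic progressions, their common modulus is $\exp((\frac12+o(1))r\log r)$.

At least $2^r/(8M^2)$ of them lie in a single residue class modulo $M$ and in a single sector $\{\pi l/4\le\arg Z<\pi(l+1)/4\}$. Every residue class meets every open sector. So there is a nonzero $u\in\Z[\im]$ such that multiplication by $u$ sends these products into the open first quadrant and into the class of $R_1+\im R_2$. It depends only on the class and on $l$, and so is bounded independently of $r$.

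The resulting Gaussian integers have the form $Z_k$ with $n,m\ge1$, and they all have the same modulus. The corresponding $\la_k$ lie in an interval of bounded length, so a fixed proportion of them lie in an interval of length $1$.

Given $\e\in(0,1)$, take $r=\lfloor(2-\e)\ell(L)\rfloor$. For large $L$, these indices satisfy $|k|<L$, and the logarithm of their number is at least $r\log2-C$. Since $\e$ is arbitrary, this gives the sets $S_L$ and the lower bound for $D(L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{zero}(2)]
Let $\e>0$. Choose a finite set $Y\subset(0,\pi)$ that carries all but $\e^2$ of the mass of $\mu_1+\mu_2$.

{\it Step 1. Reduction.} We claim that there are $u,v\in\N^*$, and a sequence of pairs $(n,m)$ with $n,m\to\infty$, such that
\begin{equation}\label{dioph}
\max_{y\in Y}\big(|e^{\im uy}-1|+|e^{\im vy}-1|\big)\le\e,\qquad
|\kappa_1^2u(n+a_1)-\kappa_2^2v(m+a_2)|\le\e .
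\end{equation}
Assume this, and put $k^\pm=(n\pm u,m\mp v)$. By \eqref{mcmahon}, $|\la_{k^+}-\la_{k^-}|\le4\pi^2\e+o(1)$ and $w_{k^+}^{(i)}-w_{k^-}^{(i)}\to0$. By \eqref{hankel}, $\|v_{k^+}-v_{k^-}\|\le C\e+o(1)$. The sequence $c$ with entries $\pm1$ at $k^\pm$, and zero elsewhere, therefore satisfies
\[
\|c\|^2=2,\qquad\int_0^T\|F_c\|^2\df t\le C_T\e^2+o(1).
\]
As $\e$ is arbitrary, \eqref{obs} fails.

{\it Step 2. Proof of the claim when $\kappa_1^2/\kappa_2^2\notin\Q$.} Dirichlet's theorem provides $u=v$ satisfying the first condition in \eqref{dioph}. Kronecker's theorem then provides the pairs $(n,m)$.

{\it Step 3. Proof of the claim when $\kappa_1^2P_1=\kappa_2^2P_2$ with $P_1,P_2\in\N^*$.} Consider the numbers $a_1$, $a_2$ and $y/2\pi$, $y\in Y$. Choose $\xi=(\xi_1,\dots,\xi_r)$, with $1,\xi_1,\dots,\xi_r$ linearly independent over $\Q$, such that each of these numbers is a rational number plus an integer combination of the $\xi_j$. Let $M$ be a common denominator of the rational parts, and let $a_i^*$ be the rational part of $a_i$. Choose coprime integers $u_0,v_0$ with $u_0a_1^*=v_0a_2^*$.

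By Kronecker's theorem, every infinite arithmetic progression contains positive integers $l$ with $l\xi$ arbitrarily close to $\Z^r$. First choose such an integer $u_1\equiv u_0\pmod M$. Since $\gcd(u_1,v_0,M)=1$, the integers congruent to $v_0$ modulo $M$ and coprime to $u_1$ contain an arithmetic progression. Choose such an integer $v_1$ in that progression.

Put $u=MP_1u_1$ and $v=MP_2v_1$. The numbers $uy/2\pi$ and $vy/2\pi$, for $y\in Y$, are as close to integers as we wish. So is $u_1a_1-v_1a_2$; let $l_0$ be the nearest integer to it. We have
\[
\kappa_1^2u(n+a_1)-\kappa_2^2v(m+a_2)=MP_1\kappa_1^2\big(u_1n-v_1m+u_1a_1-v_1a_2\big).
\]
Since $u_1$ and $v_1$ are positive and coprime, the equation $u_1n-v_1m=-l_0$ has solutions with $n,m\to\infty$. This gives \eqref{dioph}.
\end{proof}

\end{document}
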